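# Sharp Error Bounds for Eigenvalue Gap Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best Hölder exponent in the error bound for $\lambda_k(X)-\lambda_{k+1}(X)\le 0$ on the real symmetric matrices supported on a connected graph. For the first and last gaps it is the reciprocal of the diameter. For the other gaps the diameter is replaced by an explicit variant involving matchings. For solvable systems given by affine pencils of order $n$ with rank-one coefficients and a positive definite direction, the sharp worst-case exponent on bounded sets is $1/(n-1)$.

## 1. Introduction

Let $f$ be a continuous function on a Euclidean space, and suppose that the solution set $S$ of $f(x)\le 0$ is nonempty. The inequality has an *error bound with exponent* $\theta>0$ on a set $\Omega$ if, for some $\gamma>0$,

$$d(x,S)\le \gamma\,\max\{f(x),0\}^{\theta}\qquad \forall x\in\Omega .$$

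On a bounded set, a larger exponent gives a stronger statement.

Hoffman [6] obtained the exponent 1 for linear inequalities, and Azé and Hiriart-Urruty [1] obtained it for sums of largest eigenvalues. Jourani and Ye [8] extended this to every combination $\sum\alpha_l\lambda_l$ with $\sum\alpha_l\ne0$, and in particular to the sum of any two eigenvalues. For affine families of matrices they impose a Slater type condition, which supplies a direction lowering all eigenvalues at once. Such a direction need not affect the *difference* of two eigenvalues, and their results exclude this case.

This paper treats the difference of two consecutive eigenvalues. If two eigenvalues of a structured matrix nearly coincide, how far away is a matrix of the same structure for which they do coincide?

Without structure, the distance to a repeated eigenvalue is the least gap divided by $\sqrt2$ [4]. With structure, the distance can be sought numerically [10], and transversality hypotheses such as the strong spectral property [2] control perturbations near the matrices that satisfy them. In the absence of such hypotheses one has general effective Łojasiewicz inequalities [3,5], whose exponents are at best exponentially small in the dimensions.

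Close eigenvalues of tridiagonal matrices, and the localization of their eigenvectors, have long been studied [12,13]; see [14] for a recent quantitative use. The closest work for general graphs is that of Lin, Lippner and Yau [11]. They show that two suitably symmetric potential wells of depth $Q$ at graph distance $d$ produce a gap of order $Q^{-d}$ relative to the norm of the matrix. Our examples of sharpness adapt their reduction to order two and their expansion in walks. Our main contribution is the converse estimate, valid for all matrices on the graph, and the identification of the exact exponent.

We now describe the systems. Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric matrices with the Frobenius norm, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues. Fix $1\le k\le n-1$ and put

$$g(X)=\lambda_k(X)-\lambda_{k+1}(X),\qquad s=\min\{k-1,\;n-k-1\}.$$

For a connected graph $G$ on $\{1,\dots,n\}$, let $\mathcal S^n_G$ be the subspace of matrices with $X_{ab}=0$ whenever $a\neq b$ are not adjacent. The remaining entries are free and may vanish. The first system is

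$$g(X)\le0,\qquad X\in\mathcal S^n_G. \tag{I}$$

Given $L_1,\dots,L_m,B\in\mathcal S^n$, put $L(x)=\sum x_rL_r$ and $\mathcal A(x)=L(x)-B$. The second system is

$$g(\mathcal A(x))\le0,\qquad x\in\mathbb R^m. \tag{II}$$

Their solution sets are denoted by $S_I$ and $S_{II}$.

Section 3 gives the exact exponent of (I) for every connected $G$ and every $k$. Its reciprocal lies between $\operatorname{diam}G$ and $2\operatorname{diam}G-1$, however large $n$ is. Section 4 evaluates it for band matrices and trees. Section 5 treats (II) when a positive definite direction can be built from rank-one directions. We determine exponents only; the constants $\gamma$ are not explicit.

## 2. Preliminaries

We use freely Weyl's inequality, the Courant–Fischer theorem, Sylvester's law of inertia and the additivity of inertia under Schur complements [7]. Write $e_a$ for the coordinate vectors, and $N[a]$ for the set consisting of the vertex $a$ and its neighbours in $G$.

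**Definition 1.** Let $H$ be a symmetric relation on the vertices in which every vertex is related to some vertex, possibly itself. An *$H$-walk* of length $l$ is a sequence $a_0,\dots,a_l$ such that for each $r\geq1$ there is $b_r\in N[a_{r-1}]$ with $(b_r,a_r)\in H$. Let $d_H(a,b)$ be the least length of an $H$-walk from $a$ to $b$.

A matching $\pi$ of $G$ is regarded as the involution that swaps matched vertices and fixes the others, and hence as such a relation. Put

$$D_s(G)=\max d_\pi(i,j),$$

where the maximum is over all $i\ne j$ and all matchings $\pi$ with at most $s$ edges that leave $i$ and $j$ unmatched.

Thus in each step of a $\pi$-walk one moves to a neighbour or stays put, and is then carried across the matching edge, if there is one. Clearly $D_0(G)=\operatorname{diam}G$. The numbers $d_H$ are finite: if $a\in N[b]$ and $(a,a')\in H$, then $b,a',a$ is an $H$-walk.

**Definition 2.** Fix $i\ne j$ and let $J$ be the set of the other indices. Listing $i,j$ first, write

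$$X=\begin{pmatrix}T&W^\top\\ W&Z\end{pmatrix}.$$

We call $X$ *admissible* if $Z$ has $k-1$ positive and $n-k-1$ negative eigenvalues. Whenever $Z$ is invertible, put

$$R=\begin{pmatrix}0&0\\0&Z^{-1}\end{pmatrix},\qquad U=(p\;\;q)=\begin{pmatrix}I_2\\-Z^{-1}W\end{pmatrix},\qquad M=T-W^\top Z^{-1}W,\qquad \mu=M_{12}.$$

Rows keep their original labels, so $p_i=q_j=1$. We have $XU=\binom M0$. Consequently, for every $n\times2$ matrix $U_0$ with the same rows $i,j$ as $U$,

$$U=U_0-RXU_0,\qquad M=U^\top XU_0. \tag{1}$$

**Proposition 1.** *Let $X$ be admissible.*

*(i) The matrix $X-\operatorname{diag}(M,0)$ has $\lambda_k=\lambda_{k+1}=0$. If $\mu=0$, it differs from $X$ by a diagonal matrix of norm $\|M\|$.*

*(ii) Let $v\in\mathbb R^n$, $\rho=v^\top Rv$, $1+t\rho>0$ and $\tau=t/(1+t\rho)$. Then $X'=X+tvv^\top$ is admissible, and*

$$R'=R-\tau Rvv^\top R,\qquad U'=U-\tau Rvv^\top U,\qquad M'=M+\tau U^\top vv^\top U. \tag{2}$$

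*Proof.* In (i) the Schur complement is zero, and inertia is additive. In (ii), $\det Z'=(1+t\rho)\det Z$, so the block $Z$ stays invertible on the segment from $X$ to $X'$. The first formula is that of Sherman and Morrison. The other two follow from (1), applied to $X'$ with $U_0=U$. ∎

Most of our arguments concern sequences. We suppress the index and discard finitely many terms when convenient. The symbols $O$ and $o$ refer to the index, and $c$ denotes positive constants independent of it.

**Proposition 2.** *Let $F_1,\dots,F_l$ be sequences of real polynomials of bounded degree in a fixed number of variables, and let $\xi$ be a positive sequence. Suppose that $F_1(y)\cdots F_l(y)=O(\xi)$ for each $y$ in a fixed set with nonempty interior. Then any product of one coefficient from each $F_r$ is $O(\xi)$.*

*Proof.* By interpolation at finitely many points, the coefficients of $F_1\cdots F_l$ are $O(\xi)$. A product of nonzero polynomials is nonzero, so compactness gives $\|F_1\cdots F_l\|\ge c\|F_1\|\cdots\|F_l\|$. ∎

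## 3. Sparse eigenvalue gap systems

The goal of this section is the following theorem.

**Theorem 1.** *Let $G$ be connected and $D=D_s(G)$.*

*(i) There is $\gamma>0$ such that*

$$d(X,S_I)\le\gamma\,\|X\|^{1-1/D}\big(\lambda_k(X)-\lambda_{k+1}(X)\big)^{1/D}\qquad\forall X\in\mathcal S^n_G .$$

*(ii) There is $X_0\in S_I$ such that (I) has no error bound with an exponent larger than $1/D$ on any neighbourhood of $X_0$ in $\mathcal S^n_G$.*

*In particular, for $k=1$ and $k=n-1$ the best exponent is $1/\operatorname{diam}G$.*

The idea is that the gap can be closed by a diagonal correction as soon as $\mu$ vanishes. If it cannot be closed nearby, then $\mu$ has no nearby zero. Since $\mu$ is affine in the parameter $\tau$ of (2), it must then be almost constant, and this forces certain products along walks to be small.

We need five lemmas. The first four are used again in Section 5, so we work in an affine subspace $\mathcal V\subset\mathcal S^n$ whose direction space $\mathcal L$ contains all diagonal matrices. We assume that $S=\{X\in\mathcal V:g(X)=0\}$ is nonempty.

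Let $D\ge1$, and suppose that the exponent $1/D$ fails on a bounded subset of $\mathcal V$. Then there are a bounded sequence $X^0$ in $\mathcal V$ and a positive sequence $\eta$ such that

$$\lambda_{k+1}(X^0)=0,\qquad \epsilon:=g(X^0)>0,\qquad \eta\to0,\qquad \epsilon=o(\eta^D),\qquad d(X^0,S)/\eta\to\infty. \tag{3}$$

Indeed, choose $X^0$ with $d(X^0,S)/\epsilon^{1/D}\to\infty$, subtract a multiple of the identity, and put $\eta=(d(X^0,S)\,\epsilon^{1/D})^{1/2}$. We assume (3) in all five lemmas.

For fixed $i,j$, call a sequence $X$ of admissible matrices in $\mathcal V$ *tuned* if

$$X-X^0=O(\eta),\qquad U=O(1),\qquad M=O(\eta),\qquad \mu=O(\epsilon).$$

Call it *regular* if, in addition, $R=O(1/\eta)$.

**Lemma 1.** *After passing to a subsequence, there are $i\neq j$ and a tuned sequence.*

*Proof.* We may assume that each ratio $\lambda_l(X^0)/\epsilon$ is bounded or tends to $\pm\infty$. Let $\mathcal E_0,\mathcal E_+,\mathcal E_-$ be the sums of the corresponding eigenspaces, and let $n_\pm=\dim\mathcal E_\pm$. Then $n_+\le k-1$, $n_-\le n-k-1$ and $\dim\mathcal E_0\ge2$.

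Choose a set $Q$ of $\dim\mathcal E_0$ rows on which an orthonormal basis of $\mathcal E_0$ has a minor of largest modulus. We may assume that $Q$ is fixed. Let $\Pi x$ be the vector of $\mathcal E_0$ that agrees with $x$ on $Q$. By Cramer's rule, $\Pi=O(1)$.

Partition $Q$ into a pair $\{i,j\}$ and sets $Q_+,Q_-$ of sizes $k-1-n_+$ and $n-k-1-n_-$. Let $\Sigma$ be the diagonal matrix with entries $\pm1$ on $Q_\pm$ and zeros elsewhere. Put $X=X^0+K\epsilon\Sigma$, with a constant $K$ to be chosen.

For $u\in\mathcal E_+$ and $z$ supported on $Q_+$, let $y=u+\Pi(z-u)$. This vector agrees with $z$ on $Q$, so it is supported on $J$. For a constant $K_0$ independent of $K$,

$$y^\top Xy\ \ge\ u^\top X^0u-K_0\epsilon(\|u\|^2+\|z\|^2)+K\epsilon\|z\|^2 .$$

Take $K=K_0+1$. Then eventually

$$y^\top Xy\ge\epsilon(\|u\|^2+\|z\|^2)\ge c\epsilon\|y\|^2 .$$

The first inequality shows that $(u,z)\mapsto y$ is injective, so these vectors form a space of dimension $k-1$. Hence $Z$ has $k-1$ eigenvalues at least $c\epsilon$. The same argument with $\mathcal E_-$ and $Q_-$ gives $n-k-1$ eigenvalues at most $-c\epsilon$. Thus $X$ is admissible and $R=O(1/\epsilon)$.

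Finally, $U_0=(\Pi e_i\;\;\Pi e_j)$ is bounded and $XU_0=X^0U_0=O(\epsilon)$. By (1), $U=O(1)$ and $M=O(\epsilon)$. ∎

**Lemma 2.** *Let $X$ be tuned, and let $v$ be a fixed vector with $vv^\top\in\mathcal L$. In the notation of Proposition 1(ii), suppose that $|t|\le\eta$, $t\rho\ge0$ and $\tau Rv=O(1)$. Then*

$$|\tau(v^\top p)(v^\top q)|\le|\mu|, \tag{4}$$

*and $X+tvv^\top$ is tuned.*

*Proof.* If (4) fails along a subsequence, there is $\tau'$ with $|\tau'|<|\tau|$ and $\mu+\tau'(v^\top p)(v^\top q)=0$. Since

$$1-\tau'\rho\ \ge\ 1-|\tau\rho|=\frac1{1+|t\rho|},$$

the number $t'=\tau'/(1-\tau'\rho)$ satisfies $|t'|\le|t|$, $1+t'\rho>0$ and $t'/(1+t'\rho)=\tau'$.

By (2), the matrix $X+t'vv^\top$ is admissible, and its Schur complement is diagonal and $O(\eta)$. Proposition 1(i) then gives $d(X^0,S)=O(\eta)$, contrary to (3). So (4) holds. The last assertion follows from (2), (4) and $|\tau|\le\eta$. ∎

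We call the change described in Lemma 2 a *move*. The sign of $t$ is always chosen so that $t\rho\ge0$.

**Lemma 3.** *After passing to a subsequence, there is a regular sequence.*

*Proof.* Start with the sequence of Lemma 1. Call an index $a$ *settled* if $Re_a=O(1/\eta)$. By (2), a move multiplies the norm of each column of $R$ by at most a bounded factor, so settled indices remain settled. It suffices to settle one more index whenever some index is unsettled.

Passing to a subsequence, we may assume that the largest modulus $\omega$ of an entry of $R$ occurs at a fixed position $(a,b)$ and that $\eta\omega\to\infty$.

Suppose first that both $R_{aa}$ and $R_{bb}$ are $o(\omega)$. Make the move with $v=e_b$ and $|t|=1/\omega$. It has $|\tau|=(1+o(1))/\omega$, and it changes $R_{aa}$ into $R_{aa}-\tau\omega^2$.

In every case, after passing to a further subsequence and possibly exchanging $a$ and $b$, we therefore have $R=O(\omega)$ and $|R_{aa}|\ge c\omega$. In particular, $a$ was not settled.

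Now take $v=e_a$ and $|t|=\eta$. This is a move because $|\tau|\le1/|R_{aa}|$. It replaces $Re_a$ by $Re_a/(1+\eta|R_{aa}|)=O(1/\eta)$, and so it settles $a$. ∎

**Lemma 4.** *Let $X$ be regular, and let $v_1,\dots,v_l$, $l\geq1$, be fixed vectors with $v_rv_r^\top\in\mathcal L$. Then*

$$\eta^l\,(p^\top v_1)(v_1^\top Rv_2)\cdots(v_{l-1}^\top Rv_l)(v_l^\top q)=O(\epsilon). \tag{5}$$

*Proof.* For a regular sequence, every $t$ of the proper sign with $|t|\le\eta$ gives a move, and the result is again regular. When $|t|=\eta$ we have $|\tau|\ge c\eta$. Thus the case $l=1$ follows from (4).

Assume (5) for length $l$ and all regular sequences. Take another vector $v_0$ with $v_0v_0^\top\in\mathcal L$, and let $\tau_0$ be the parameter of its move with $|t|=\eta$. For each fixed $y\in[0,1]$, apply (5) to the sequence obtained by the move along $v_0$ with parameter $\tau=y\tau_0$.

By (2), each factor in (5) is an affine function of $y$ whose constant term is the corresponding factor for $X$. The coefficient of $y$ in the first factor is $-\tau_0(p^\top v_0)(v_0^\top Rv_1)$. Apply Proposition 2, choosing this coefficient from the first factor and the constant terms from the others. Since $|\tau_0|\ge c\eta$, we obtain (5) for $v_0,v_1,\dots,v_l$. ∎

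For the last lemma let $\mathcal V=\mathcal S^n_G$ and let $X$ be regular. Pass to a subsequence along which each entry of $R$ either tends to zero or is bounded away from zero. Let $H$ consist of the positions of the second kind, together with $(i,i)$ and $(j,j)$. Since $Z$ is bounded, no column of $Z^{-1}$ tends to zero. Hence $H$ is a relation of the kind considered in Definition 1.

**Lemma 5.** $d_H(i,j)\le D_s(G)$.

*Proof.* Put $\delta(a)=d_H(i,a)$ and $\beta(a)=1+\min_{b\in N[a]}\delta(b)$. Then $\beta(a)\le\delta(a)+1$, and $\delta(b)\le\beta(a)$ whenever $(a,b)\in H$.

Let $\Theta=\{a:\delta(a)>\beta(a)\}$. For $a\in\Theta$ and $(a,b)\in H$ we have

$$\delta(b)\le\beta(a)<\delta(a)\le\beta(b)\le\delta(b)+1 .$$

Thus, with $r=\beta(a)$,

$$\delta(b)=r,\qquad \delta(a)=\beta(b)=r+1. \tag{6}$$

In particular $b\notin\Theta$. It follows that $i,j\notin\Theta$ and that the principal submatrix $R[\Theta,\Theta]$ tends to zero.

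The eigenvalues of $Z^{-1}$ are bounded away from zero, and $n-k-1$ of them are negative. If $|\Theta|>k-1$, then the span of the corresponding eigenvectors contains a unit vector supported on $\Theta$. This contradicts $R[\Theta,\Theta]\to0$. The positive eigenvalues give $|\Theta|\le n-k-1$ in the same way. Hence $|\Theta|\le s$.

Define the pairwise disjoint sets

$$\Theta_r=\{a\in\Theta:\beta(a)=r\},\qquad \Gamma_r=\{b\in J:\delta(b)=r,\ \beta(b)=r+1\}.$$

By (6), the entries of $R$ in the columns $\Theta_r$ tend to zero outside the rows $\Gamma_r$. Since $ZZ^{-1}=I$ and $Z$ is bounded,

$$Z[\Theta_r,\Gamma_r]\;R[\Gamma_r,\Theta_r]\to I .$$

So $Z[\Theta_r,\Gamma_r]$ eventually has full row rank. A nonzero term of a nonzero maximal minor matches $\Theta_r$ into $\Gamma_r$ along edges of $G$. The union $\pi$ of these matchings has at most $s$ edges and avoids $i$ and $j$.

We have $\delta(\pi(b))\le\beta(b)$ for every $b$. For unmatched $b$ this holds because $b\notin\Theta$. For matched $b$ it holds with equality, by (6) and the definition of $\Gamma_r$. Along a $\pi$-walk, therefore,

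$$\delta(a_r)=\delta(\pi(b_r))\le\beta(b_r)\le\delta(a_{r-1})+1 .$$

Consequently $d_H(i,j)\le d_\pi(i,j)\le D_s(G)$. ∎

**Proof of Theorem 1(i).** By homogeneity it suffices to prove the bound on the unit sphere. If it fails there, we have (3) and a regular sequence. Take a shortest $H$-walk $i=a_0,\dots,a_l=j$, with auxiliary vertices $b_1,\dots,b_l$. By Lemma 5, $l\le D$. Its inner vertices lie in $J$, so $|R_{b_ra_r}|\ge c$ for $1\le r<l$. Also $b_l=j$.

Every $v_r$ in the span of $e_{a_{r-1}}$ and $e_{b_r}$ satisfies $v_rv_r^\top\in\mathcal S^n_G$. Regard the factors of (5) as polynomials in the coordinates of these vectors. Proposition 2 gives

$$\eta^l\,p_i\,R_{b_1a_1}\cdots R_{b_{l-1}a_{l-1}}\,q_j=O(\epsilon).$$

Thus $\eta^l=O(\epsilon)$, which contradicts $\epsilon=o(\eta^D)$. ∎

**Proof of Theorem 1(ii).** If $D=1$, take $X_0=0$ and use homogeneity. Let $D\ge2$, and choose $i,j,\pi$ attaining the maximum in Definition 1.

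Let $X_0=\operatorname{diag}(0,Z_0)$, where $Z_0$ is a direct sum of a block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on each edge of $\pi$ and entries $\pm1$ on the other vertices of $J$. Since $\pi$ has at most $s$ edges, the signs can be chosen to make $X_0$ admissible. Then $X_0\in S_I$, and its matrix $R_0$ satisfies $R_0e_b=\pm e_{\pi(b)}$ for $b\in J$.

For small $E\in\mathcal S^n_G$, the Neumann series gives

$$\mu(X_0+E)=\sum_{l\ge1}\mu_l(E),\qquad \mu_l(E)=(-1)^{l-1}e_j^\top E(R_0E)^{l-1}e_i .$$

Each nonzero term in $\mu_l(E)$ comes from a $\pi$-walk of length $l$ from $i$ to $j$. Hence $\mu_l=0$ for $l<D$.

The rational function $\mu$ is not identically zero on $\mathcal S^n_G$. Indeed, use the same expansion with $Z_0$ replaced by $I$ and with $E$ a small multiple of the adjacency matrix. Its first nonzero term counts the shortest paths from $i$ to $j$.

So there is a least $l\ge D$ with $\mu_l\ne0$. Choose $E$ with $\mu_l(E)\neq0$. Since $\mu$ does not depend on the diagonal entries at $i$ and $j$, we may take $E_{ii}=E_{jj}=0$. With $M=M(X_0+tE)$, put

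$$X(t)=X_0+tE-M_{11}e_ie_i^\top-M_{22}e_je_j^\top=X_0+tE+O(t^2).$$

The Schur complement of $X(t)$ is $O(t^l)$. By Proposition 1(i) and Weyl's inequality, both $\lambda_k(X(t))$ and $\lambda_{k+1}(X(t))$ are $O(t^l)$.

Suppose that, along some sequence $t\downarrow0$, there are $Y\in S_I$ with $Y-X(t)=o(t)$. Then $z=\lambda_k(Y)=o(t)$. The matrix $Y-zI=X_0+t(E+o(1))$ is admissible and has nullity at least two, so its Schur complement vanishes. But

$$\mu(Y-zI)=t^l(\mu_l(E)+o(1))\ne0 .$$

Therefore $d(X(t),S_I)\ge ct$ for small $t>0$, while $g(X(t))=O(t^D)$. ∎

## 4. Systems with special sparsity patterns

We now evaluate $D_s(G)$. For a path $P$, let $|P|$ be its number of edges, and let $b(P)$ be the number of its inner vertices having degree at least three in $G$.

**Theorem 2.** *Let $G$ be connected, with diameter $\Delta$.*

*(i) $\Delta\le D_s(G)\le\Delta+\min\{s,\Delta-1\}$.*

*(ii) If $G$ is $\kappa$-connected, then $D_s(G)\le\lceil(n-1)/\kappa\rceil$.*

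*(iii) If $G$ is a tree, then $D_s(G)=\max_P\big(|P|+\min\{s,b(P)\}\big)$, the maximum being over all paths.*

*Proof.* (i) The empty matching gives the lower bound. For the upper bound, follow a shortest path $P$ from $i$ to $j$. It has no chords, so there are three possibilities for the next vertex $a$ on $P$.

- If $a$ is unmatched, one step reaches it.
- If $a$ is matched to its successor on $P$, one step reaches that successor.
- If $a$ is matched to a vertex off $P$, two steps reach $a$.

The last case requires $a$ to be an inner vertex of degree at least three. Hence

$$d_\pi(i,j)\le|P|+\min\{s,b(P)\}, \tag{7}$$

and $b(P)\le|P|-1$.

(ii) Let $A_r$ be the set of endpoints of $\pi$-walks of length $r$ from $i$. Then $A_{r+1}=\pi(N[A_r])$, where $N[A_r]=\bigcup_{a\in A_r}N[a]$. Connectivity gives $|A_{r+1}|\ge\min\{n,|A_r|+\kappa\}$, and the bound follows.

(iii) The upper bound is (7). Conversely, given $P$, match $\min\{s,b(P)\}$ of its inner vertices to neighbours off $P$. A $\pi$-walk between the ends of $P$ must cross every edge of $P$, and each step crosses at most one. The step that first crosses an edge of $P$ into a matched vertex ends off $P$, so the following step crosses no edge of $P$. Each matching edge therefore costs an additional step. ∎

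Theorems 1 and 2 have the following consequences.

**Corollary 1.** *For symmetric band matrices with $X_{ab}=0$ when $|a-b|>w$, where $1\le w\le n-1$, the best exponent is $1/\lceil(n-1)/w\rceil$ for every $k$.*

*Proof.* The graph is $w$-connected and has diameter $\lceil(n-1)/w\rceil$. ∎

**Corollary 2.** *For arrowhead matrices, whose graph is a star, with $n\ge4$, the best exponent is $1/2$ if $k\in\{1,n-1\}$ and $1/3$ otherwise.*

**Remark.** The upper bound in Theorem 2(i) is attained by a path with a leaf attached to each inner vertex. Long induced paths alone do no harm: if one vertex is adjacent to all others, the exponent is at least $1/3$, whatever the rest of the graph.

## 5. Gap systems with rank-one directions

The Slater type condition of [8] requires a vector $d$ for which $L(d)$ is positive definite. We strengthen it as follows:

$$\text{the range of }L\text{ contains }v_1v_1^\top,\dots,v_nv_n^\top\text{ for some basis }v_1,\dots,v_n\text{ of }\mathbb R^n. \tag{8}$$

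This holds, for example, when the diagonal of $\mathcal A(x)$ can be varied freely. If every $L_r$ has rank one, then (8) is equivalent to the existence of a positive definite $L(d)$.

**Theorem 3.** *Suppose that $S_{II}\ne\emptyset$ and that (8) holds.*

*(i) System (II) has an error bound with exponent $1/(2n-3)$ on every bounded set.*

*(ii) If every $L_r$ has rank one, it has an error bound with exponent $1/(n-1)$ on every bounded set. For each $n$ and $k$, no larger exponent holds for all such systems.*

*Proof.* We first reduce to the setting of Section 3. Choose an invertible $C$ with $C^\top v_a=e_a$ for all $a$. Let $\mathcal V$ be the image of the affine map

$$Y(x,z)=C^\top(\mathcal A(x)-zI)C .$$

Its direction space contains the diagonal matrices, and the corresponding set $S$ is nonempty.

Given $x$, put $X=Y(x,\lambda_{k+1}(\mathcal A(x)))$. Ostrowski's theorem [7, Theorem 4.5.9] says that congruence by $C$ multiplies each ordered eigenvalue by a factor in $(0,\|C\|^2]$. So $\lambda_{k+1}(X)=0$ and $g(X)\le\|C\|^2g(\mathcal A(x))$.

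If $X'\in S$ is nearest to $X$, then $X''=X'-\lambda_{k+1}(X')I$ lies in $\mathcal V$ and $\|X''-X\|\le(1+\sqrt n)\,d(X,S)$. We can write $X''=Y(x',z')$ with $\|x'-x\|$ at most a constant times $\|X''-X\|$. By Sylvester's law, $x'\in S_{II}$.

It is thus enough to prove the bounds on $\mathcal V$. Suppose that (3) holds, and let $X$ be regular.

(i) Here $D=2n-3$. For distinct $a,b\in J$, give the pairs $ij$, $ia$, $aj$, $ab$ the weights $\mu$, $p_a$, $q_a$, $R_{ab}$ respectively. Along a subsequence, the pairs whose weight has modulus at least $\eta$ form a fixed graph.

Suppose that this graph contains a path from $i$ to $j$ with $l$ inner vertices. Then $\eta^{2l+1}=O(\epsilon)$. For $l\ge1$ this is Lemma 4 with coordinate vectors, and for $l=0$ it follows from $\mu=O(\epsilon)$. Since $l\le n-2$, this contradicts (3).

Hence the component of $i$ omits $j$. Let $\Pi$ be the coordinate projection onto this component, and let $\Pi_J$ be its restriction to $J$. The commutator $[\Pi_J,Z^{-1}]$ is $O(\eta)$, and so is $[\Pi_J,Z]=-Z[\Pi_J,Z^{-1}]Z$. Now

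$$X=\Phi^\top\operatorname{diag}(M,Z)\,\Phi,\qquad \Phi=\begin{pmatrix}I_2&0\\ Z^{-1}W&I\end{pmatrix},$$

and each factor is bounded and commutes with $\Pi$ up to $O(\eta)$. Thus $X$ is within $O(\eta)$ of the subspace of matrices commuting with $\Pi$.

Disjoint affine subspaces are a positive distance apart, so this subspace meets $\mathcal V$. Hoffman's bound for linear equations gives $X'\in\mathcal V$ commuting with $\Pi$ and satisfying $X'-X^0=O(\eta)$.

The vectors $\Pi p$ and $(I-\Pi)q$ have norm at least one, and $X'$ maps them to vectors of norm $O(\eta)$. So there is a constant $K>0$ such that $[-K\eta,K\eta]$ contains an eigenvalue of each of the two blocks of $X'$, as well as $\lambda_k(X')$ and $\lambda_{k+1}(X')$.

Call the $k$ largest eigenvalues *upper* and the others *lower*. The interval contains eigenvalues of both kinds and from both blocks. It therefore contains an upper eigenvalue of one block and a lower eigenvalue of the other. Adding $t\Pi$ reverses their order for some $|t|\le3K\eta$. By continuity, $g(X'+t\Pi)=0$ for some $t$ in this range. This contradicts (3).

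(ii) Here $D=n-1$. The function $F=\mu\det Z$, evaluated at $Y(x,z)$, is a minor of order $n-1$ up to sign. It is therefore a polynomial in $(x,z)$ of degree at most $n-1$. It is affine in each $x_r$ separately, because $L_r$ has rank one.

Write $X=Y(x,z)$ with $(x,z)$ bounded, and assume that $z\to\bar z$. We have $F(x,z)=O(\epsilon)$.

Since $R=O(1/\eta)$, all matrices within a sufficiently small multiple of $\eta$ of $X$ are admissible, and their matrices $R$ are uniformly $O(1/\eta)$. By (1) with $U_0=U(X)$, their Schur complements are uniformly $O(\eta)$. Proposition 1(i) and (3) now show that, for some fixed $c_0>0$, the polynomial $F$ has no zero in the closed cube with centre $(x,z)$ and half-side $c_0\eta$.

In particular $F\neq0$, and we can factor it as

$$F(x',z')=(z'-\bar z)^\nu F_1(x',z'),\qquad F_1(\cdot,\bar z)\ne0 .$$

If $\nu>0$, then $|z-\bar z|\ge c_0\eta$.

Choose a monomial $\prod_{r\in\Lambda}x'_r$ of largest degree in $F_1(\cdot,\bar z)$, and let $\partial_\Lambda$ be the corresponding mixed derivative. Then $|\Lambda|+\nu\le n-1$, and $\partial_\Lambda F_1(\cdot,\bar z)$ is a nonzero constant. Hence $|\partial_\Lambda F(x,z)|\ge c\eta^\nu$.

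Let $\mathbb E$ denote the average over $\sigma\in\{-1,1\}^m$. Since $F$ is affine in each $x_r$ and has constant sign on the cube,

$$(c_0\eta)^{|\Lambda|}\,|\partial_\Lambda F(x,z)|=\Big|\mathbb E\Big[F(x+c_0\eta\sigma,z)\prod_{r\in\Lambda}\sigma_r\Big]\Big|\le\big|\mathbb E\,F(x+c_0\eta\sigma,z)\big|=|F(x,z)| .$$

This gives $\eta^{n-1}=O(\epsilon)$, contrary to (3).

Finally, the tridiagonal matrices have a basis consisting of the matrices $e_ae_a^\top$ and $(e_a+e_{a+1})(e_a+e_{a+1})^\top$. Corollary 1 with $w=1$ therefore proves sharpness. ∎

We do not know whether the exponent in (i) is sharp. By (ii), it cannot be improved beyond $1/(n-1)$. The following example shows that a positive definite direction alone does not give exponents of this order. It uses the familiar device of repeated squaring (cf. [9]).

**Example.** Let $n=3m+2$, $k=m+1$ and $x_0=0$. Let $\mathcal A(x)$ be the matrix of the quadratic form

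$$\sum_{r=1}^m\Big[2u_r(w_r-x_ry_1)+2z_r(x_{r-1}y_1-x_rw_r)-z_r^2\Big]$$

in the variables $y_1,y_2$ and $u_r,w_r,z_r$, $1\le r\le m$. Near $x=0$ it is admissible for the pair $y_1,y_2$. Eliminating the other variables gives

$$M=\operatorname{diag}(\varphi(x),0),\qquad \varphi(x)=\sum_{r=1}^m(x_{r-1}-x_r^2)^2 .$$

Near the origin, therefore, the gap vanishes only at $x=0$, and it is $O(\varphi(x))$. On the curve $x_r=t^{2^{m-r}}$ we have $\|x\|\ge|t|$ and $\varphi(x)=t^{2^{m+1}}$. So no exponent larger than $2^{-(m+1)}$ is valid.

Adding a variable with coefficient $I$ changes neither the gap nor the distance to the solution set, and it supplies a positive definite direction.

## References

1. D. Azé and J.-B. Hiriart-Urruty, *Optimal Hoffman-type estimates in eigenvalue and semidefinite inequality constraints*, J. Global Optim. **24** (2002), 133–147.
2. W. Barrett, S. Butler, S. M. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin, B. L. Shader and M. Young, *The inverse eigenvalue problem of a graph: multiplicities and minors*, arXiv:1708.00064.
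3. S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.
4. P. Breiding, K. Kozhasov and A. Lerario, *On the geometry of the set of symmetric matrices with repeated eigenvalues*, arXiv:1807.04530.
5. S. T. Dinh and T. S. Pham, *Łojasiewicz-type inequalities with explicit exponents for the largest eigenvalue function of real symmetric polynomial matrices*, arXiv:1501.01419.
6. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards **49** (1952), 263–265.
7. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
8. A. Jourani and J. J. Ye, *Error bounds for eigenvalue and semidefinite matrix inequality systems*, Math. Programming **104** (2005), 525–540.
9. J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, arXiv:math/9904161.
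10. H. Lalhriatpuia, T. Saha and P. Sharma, *Nearest structured matrix having an eigenvalue with prescribed lower bounds of algebraic and geometric multiplicities*, arXiv:2609.08351.
11. Y. Lin, G. Lippner and S.-T. Yau, *Quantum tunneling on graphs*, arXiv:1101.2660.
12. B. N. Parlett, *The construction of orthogonal eigenvectors for tight clusters by use of submatrices*, Report PAM-664, University of California, Berkeley, 1996.
13. J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
14. W. Zhu and P. Nie, *A deterministic algorithm for eigenvalue separation in tridiagonal matrices*, arXiv:2611.21055.
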